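# A Transport Formula for Rectangular Spherical Integrals and the Rate–Distortion Function of Rotationally Invariant Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We prove a new formula for the large dimension limit of the real rectangular spherical integral. It holds for aspect ratios in $(0,1]$ and for all spectra that converge together with their second moments. The derivative of the limit in the coupling strength is given by an optimal transport problem between the two spectra, with an explicit penalty. The same is true of the orthogonal Harish-Chandra–Itzykson–Zuber (HCIZ) integral. For a prior with fixed spectrum and a Gaussian likelihood, the problem also gives the weak limit of the Bayes estimator at an arbitrary observation. When both spectra take finitely many positive values, its nonnegative maximizers are block Cauchy matrices. We then determine the rate–distortion function, in Frobenius norm, of a single large rotationally invariant matrix with such a convergent spectrum. If the limiting spectrum has $l$ atoms, codewords with $4l+1$ distinct singular values suffice. For matrices with orthonormal rows we find a closed form.

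## I. Introduction

Denoising and compressing a large matrix with no preferred basis are governed by the same function. For $A,B\in\mathbb R^{N\times M}$ with $N\le M$, the rectangular spherical integral is

$$I_{N,M}(A,B)=\iint DU\,DV\,e^{N\operatorname{Tr}[A^TUBV^T]},\tag{1}$$

where $U,V$ are Haar orthogonal. Suppose $S=UBV^T$ is observed as $Y=\sqrt\lambda S+Z$, where $Z$ has i.i.d. Gaussian entries of variance $1/N$. Then (1), at $A=\sqrt\lambda Y$, normalizes the posterior, and its logarithmic gradient gives the posterior mean.

Pourkamali and Macris [1], [2] express the mutual information of this model through the limit of $N^{-2}\ln I_{N,M}$. Their rotational invariant estimator (see also [3]) gives access to this limit when one spectrum is a free convolution of the other with the Marchenko–Pastur law. Other problems, including mismatched inference, lossy compression and the spectral replica method [4], need the limit for general pairs of spectra.

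For general pairs, the known answer is a variational problem over time-dependent measures. It was found for the HCIZ integral by Matytsin [5], proved by Guionnet and Zeitouni [6], and extended to (1) by Guionnet and Huang [7]. Its optimality condition is a Burgers-type equation with data at both ends of a time interval. Derivatives of the HCIZ limit are studied in [8], and its numerical computation in [9]. Explicit solutions are known in special cases, such as low rank [10], [11], one flat spectrum [12], [13], and certain two-point spectra [14]. Parametrizations by rational curves appear at a formal level in [15].

For compression, covering numbers of orthogonal groups and related spaces are known up to constants in the radius [16]. Quantization bounds based on small-ball estimates are given in [17], [18].

In this paper we replace the time-dependent problem by a penalized transport problem between the two spectra (Theorem 1). The same problem gives the Bayes estimator (Theorem 2). For finitely many positive singular values it reduces to an explicit algebraic system (Theorem 3). We use these results to find the rate–distortion function at every positive rate (Theorems 4 and 5).

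The proofs are self-contained, but several ingredients have precedents. The function in Lemma 1 is the Dunkl kernel of type $B$ [19], whose link with (1) is known [20]. Its differential system was used for asymptotics at fixed $N$ in [21]. The relation between such systems and eigenvalues of Gaudin Hamiltonians is familiar from [22], and Lemma 2 is a mean-field limit in the spirit of [23]. The coding argument is classical random covering [24].

*Organization*: Section II states the results. Section III proves the transport formula and the formula for the estimator. Section IV treats compression, and Section V works out examples. The algebraic arguments are in the appendices.

*Notation*: The ordered singular values of an $N\times M$ matrix are identified with a nonincreasing step function on $[0,1]$, with steps of length $1/N$. We call it the *profile* of the matrix. The norm of $L^2[0,1]$ is $\|\cdot\|$. Convergence of profiles in $L^2$ is equivalent to weak convergence of the singular value distributions together with their second moments.

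## II. Main Results

### A. Preliminaries

Throughout, $N/M\to\alpha\in(0,1]$ and $\kappa=1/\alpha-1$.

**Assumption 1.** The matrices $A,B$ are deterministic, and their profiles converge in $L^2$ to $x$ and $y$.

A *plan* is a pair of real functions $a,b\in L^2([0,1]^2)$ such that $a^2+b^2$ is a probability density with uniform marginals. Put

$$K(u,u')=\int a(u,v)a(u',v)\,dv,\qquad L(u,u')=\int b(u,v)b(u',v)\,dv.$$

By Cauchy–Schwarz, $|K\pm L|\le1$. Hence the *penalty*

$$\mathcal P(a,b)=\frac12\Big(1-\iint K^2-\iint L^2\Big)+\kappa\iint b^2$$

is nonnegative. For $t\ge0$ define

$$\Lambda(t)=\sup_{\text{plans}}\Big\{2t\iint x(u)y(v)\,a(u,v)b(u,v)\,du\,dv-\mathcal P(a,b)\Big\}.\tag{2}$$

This function is convex, and $0\le\Lambda(t)\le t\|x\|\|y\|$.

### B. The Transport Formula

**Theorem 1 (Spherical integral).**

(a) *Under Assumption 1, for every $t\ge0$,*

$$\lim_{N\to\infty}\frac1{N^2}\ln I_{N,M}(tA,B)=J(t):=\int_0^t\Lambda(s)\,\frac{ds}s.\tag{3}$$

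(b) *Let $A,B$ instead be real symmetric $N\times N$ matrices whose ordered eigenvalues converge in $L^2$ to $x,y$. Then $N^{-2}\ln\int DU\,e^{Nt\operatorname{Tr}[AUBU^T]}$ converges to the right side of (3), with*

$$\Lambda(t)=\sup_\pi\Big\{t\iint xy\,\pi-\frac14\big(1-\|\sqrt\pi\|_{S_4}^4\big)\Big\}.\tag{4}$$

*Here $\pi$ ranges over densities on $[0,1]^2$ with uniform marginals, and $\|\cdot\|_{S_4}$ is the Schatten 4-norm of an integral kernel.*

We write $J[x,y]$ for the limit in (a) at $t=1$, so that $J(t)=J[tx,y]$.

**Corollary 1.** *$J'$ is locally Lipschitz on $(0,\infty)$, so there is no first-order transition in $t$. The specific heat $t^2J''(t)$, defined almost everywhere, is nondecreasing. If $x,y$ take finitely many values, then $J$ is analytic outside a finite set.*

### C. The Bayes Estimator at an Arbitrary Observation

Tilt the law of $S=UBV^T$ by $e^{N\operatorname{Tr}A^TS}$. By sign symmetry, the tilted mean of $S$ is diagonal in the singular vectors of $A$. It replaces each singular value $\gamma_n$ of $A$ by a number $\xi_n$. We assume no relation between the spectra of $A$ and $B$.

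Call $h\in C^1[0,\infty)$ *admissible* if $h(0)=0$ and $h'$ lies between two positive constants. Define, with extension by continuity,

$$r^\pm(u,u')=\frac{h(x(u))\pm h(x(u'))}{x(u)\pm x(u')},$$

$$\mathcal E_h(a,b)=2\iint h(x)\,y\,ab-\frac14\sum_\pm\iint r^\pm\big[1-(K\mp L)^2\big]-\kappa\iint r^+(u,u)\,b^2.\tag{5}$$

For $h=\mathrm{id}$, this is the objective of (2) at $t=1$.

**Theorem 2 (Estimator).** *Under Assumption 1, for every admissible $h$,*

$$\lim_{N\to\infty}\frac1N\sum_nh(\gamma_n)\xi_n=\sup_{\text{plans}}\mathcal E_h.$$

*Every maximizing sequence for $\Lambda(1)$ is also a maximizing sequence for every $\mathcal E_h$.*

Every smooth compactly supported function vanishing at $0$ is a difference of admissible functions. The single problem $\Lambda(1)$ therefore determines the weak limit of the estimator.

### D. Finitely Many Singular Values

Suppose $x$ takes values $x_1>\dots>x_k>0$ on intervals of lengths $\nu_i$, and $y$ takes values $y_1>\dots>y_l>0$ on intervals of lengths $\mu_j$. A *matrix plan* is a pair $a,b\in\mathbb R^{k\times l}$ such that $a_{ij}^2+b_{ij}^2$ has row sums $\nu_i$ and column sums $\mu_j$. With $K=aa^T$, $L=bb^T$ and $w\in\mathbb R^k$, put

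$$\mathcal E_{x,w}=2\sum_{i,j}w_iy_ja_{ij}b_{ij}-\frac14\sum_\pm\sum_{i,i'}r^\pm_{ii'}\big[\nu_i\nu_{i'}-(K_{ii'}\mp L_{ii'})^2\big]-\kappa\sum_ir^+_{ii}L_{ii}.\tag{6}$$

Here $r^\pm_{ii'}=(w_i\pm w_{i'})/(x_i\pm x_{i'})$. The bracket multiplying $r^-_{ii}$ vanishes, and we set $r^-_{ii}=0$.

Lemma 3 below shows that $\sup\mathcal E_h=\max\mathcal E_{x,h(x)}$. In particular $\Lambda(1)=\max\mathcal E_{x,x}$, and taking absolute values gives a maximizer with nonnegative entries. Since (6) is linear in $w$, the limit in Theorem 2 equals $\sum_i\nu_ih(x_i)\bar\xi_i$, where $\nu_i\bar\xi_i=\partial\mathcal E_{x,w}/\partial w_i$ at any maximizer of $\mathcal E_{x,x}$.

**Theorem 3 (Structure).** *Let $(a,b)$ be a nonnegative maximizer of $\mathcal E_{x,x}$. Then $a$ and $b$ have the same support, which is a union of full rectangular blocks with disjoint rows and disjoint columns. On each block,*

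$$a_{ij}=\frac{e_if_j}{p_i+q_j},\qquad b_{ij}=\frac{\tilde e_i\tilde f_j}{p_i+q_j},\tag{7}$$

*with distinct $p_i\ge0$, distinct $q_j>0$, and positive $e_i,\tilde e_i,f_j,\tilde f_j$. There are real $c_1,\dots,c_4$ such that the functions*

$$X_1(z)=c_1+\sum_j\frac{f_j^2}{z+q_j},\qquad X_2(z)=c_2+\sum_j\frac{\tilde f_j^2}{z+q_j},$$

$$Y_1(z)=c_3+\sum_i\frac{e_i^2}{p_i-z},\qquad Y_2(z)=c_4+\sum_i\frac{\tilde e_i^2}{p_i-z},$$

*with sums over the block, satisfy $X_2Y_2-X_1Y_1\equiv\kappa$ and*

$$X_1(p_i)=\frac{x_i\tilde e_i}{e_i},\quad X_2(p_i)=\frac{x_ie_i}{\tilde e_i},\quad Y_1(-q_j)=\frac{y_j\tilde f_j}{f_j},\quad Y_2(-q_j)=\frac{y_jf_j}{\tilde f_j}.\tag{8}$$

*Put $\Xi=X_1X_2$. For each row $i$ of the block, the function*

$$\Theta=X_1Y_1-\sum_{i'=1}^k\frac{\nu_{i'}\,\Xi}{\Xi-x_{i'}^2}\tag{9}$$

*is regular at $p_i$, and the estimator is given by $x_i\bar\xi_i=\Theta(p_i)$.*

This leaves $O(k+l)$ unknowns. We do not claim that the system has a unique solution. If there are several, the objective selects among them.

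### E. Rate–Distortion Function

For a finite codebook $\mathcal C\subset\mathbb R^{N\times M}$, let $d(S,\mathcal C)=N^{-1}\min_{C\in\mathcal C}\|S-C\|_F^2$. For $R>0$ define

$$Q_x(R)=\inf_{t>0}\frac{R+J[tx,y]}t,\qquad Q(R)=\sup_{\|x\|=1}Q_x(R),\qquad D(R)=\|y\|^2-Q(R)^2,\tag{10}$$

where $x$ ranges over nonnegative nonincreasing functions.

**Theorem 4 (Compression).** *Let $R>0$, and let $y\in L^2$ be nonnegative and nonincreasing.*

(a) *There are codebooks with $|\mathcal C_N|\le e^{RN^2}$ such that $\limsup d(S_N,\mathcal C_N)\le D(R)$ for every sequence of matrices whose profiles converge to $y$ in $L^2$.*

(b) *Let the law of $S_N$ be invariant under left and right orthogonal transformations, with profile converging to $y$ in $L^2$ in probability. For all codebooks with $|\mathcal C_N|\le e^{RN^2}$ and all $\epsilon>0$, we have $\mathbb P\big(d(S_N,\mathcal C_N)\le D(R)-\epsilon\big)\to0$.*

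(c) *If $y$ takes $l$ values, the supremum in (10) can be restricted to $x$ taking at most $4l+1$ values.*

Part (c) makes (10) finite-dimensional for such sources, including the sparse prior of [1]. It is a matrix counterpart of the discreteness of optimal scalar reproductions [25]. We do not claim that $4l+1$ is sharp.

**Theorem 5 (Orthonormal rows).** *If $y\equiv1$, then $x\equiv1$ is optimal in (10) at every rate. For $\alpha=1$, the inverse of $D(R)$ is*

$$R(D)=\begin{cases}\frac12(1-D),&\frac34\le D<1,\\[1mm] \frac18-\frac14\ln\big(2-2\sqrt{1-D}\big),&0<D\le\frac34.\end{cases}$$

*For $\alpha<1$, the curve is parametrized by $m\in(0,1)$:*

$$D=1-\frac{(1-m)(2\kappa+m+m^2)^2}{4(1+m)(\kappa+m)^2},$$

$$R=-\frac{1+2\kappa}4\ln m+\frac\kappa2\ln\frac{1+m}2+\frac{(1+\kappa)^2}4\ln\frac{\kappa+m}{1+\kappa}+\frac{(1-m)(1+m+2\kappa)}8.$$

## III. Derivation of the Transport Formula

We write (1) as the average of a vector that solves a linear differential equation with a symmetric matrix. At order $N^2$, the vector grows at the rate of the top eigenvalue. That eigenvalue is then identified with the maximum of (6).

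### A. An Exact Differential System

Let $U\in O(N)$ be Haar, and let $V$ be an independent uniform $M\times N$ matrix with orthonormal columns. Put $S=U\operatorname{diag}(\sigma)V^T$, and $P^\pm_{ij}=U_{ij}\pm V_{ij}$ for $i,j\le N$. For $z\in\mathbb R^N$ set $f=\sum_iz_iS_{ii}$ and

$$\Phi(z)=N!\;\mathbb E\Big[e^f\,\det U\,\prod_iP^+_{ii}\Big].$$

Let $s^\pm_{ij}$ replace $(z_i,z_j)$ by $\pm(z_j,z_i)$, and let $s_i$ change the sign of $z_i$.

**Lemma 1.** *$\Phi$ is positive, and its average over the signed permutations of $z$ is $\mathbb Ee^f$. If the $|z_i|$ are distinct and nonzero, then*

$$\partial_i\Phi=\sigma_i\Phi+\frac12\sum_{j\ne i}\sum_\pm\frac{\Phi\circ s^\pm_{ij}-\Phi}{z_i\mp z_j}+\frac{M-N}2\,\frac{\Phi\circ s_i-\Phi}{z_i}.\tag{11}$$

*Proof.* Permute the first $N$ rows of $U$ and $V$ together, and change signs of rows of $V$. This shows that the values of $\Phi$ at the signed permutations of $z$ are

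$$N!\;\mathbb E\Big[e^f\det U\,\operatorname{sgn}(\tau)\prod_i\big(U_{\tau(i)i}+\varepsilon_iV_{\tau(i)i}\big)\Big].\tag{12}$$

Averaging over the signs $\varepsilon$ and the permutations $\tau$ gives $\mathbb E[e^f(\det U)^2]=\mathbb Ee^f$. In particular $\Phi(0)=1$.

The relations $SV=U\operatorname{diag}(\sigma)$ and $S^TU=V\operatorname{diag}(\sigma)$ give

$$(\sigma_i-S_{ii})P^+_{ii}=\frac12\sum_{j\le N,\,j\ne i}\sum_\pm(S_{ji}\pm S_{ij})P^\pm_{ji}+\sum_{m>N}S_{im}V_{mi}.$$

Multiply by $N!\,e^f\det U\prod_{n\ne i}P^+_{nn}$ and take expectations. The left side becomes $\sigma_i\Phi-\partial_i\Phi$.

Let $\mathsf D^\pm$ be the infinitesimal rotation acting on rows by $U_i\mapsto U_j$, $U_j\mapsto-U_i$, $V_i\mapsto\pm V_j$, $V_j\mapsto\mp V_i$. It preserves the measure and $\det U$, and

$$\mathsf D^\pm f=(z_i\mp z_j)(S_{ji}\pm S_{ij}),\qquad \mathsf D^\pm(P^\pm_{ji}P^+_{jj})=-P^+_{ii}P^+_{jj}-P^\pm_{ji}P^\pm_{ij}.$$

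Integration by parts and (12) turn the $(j,\pm)$ term into $\frac12(\Phi-\Phi\circ s^\pm_{ij})/(z_i\mp z_j)$.

Similarly, the infinitesimal rotation of rows $i,m$ of $V$ sends $f$ to $z_iS_{im}$ and $V_{mi}$ to $-V_{ii}=-\frac12(P^+_{ii}-P^-_{ii})$. The $m$th term is therefore $(\Phi-\Phi\circ s_i)/(2z_i)$. This proves (11).

Finally, multiply (11) by $z_i$ and sum over $i$. The denominators cancel, so the resulting identity holds for all $z$. Along a ray $tz$ with $t>0$, it is a linear system for the values (12) with nonnegative off-diagonal coefficients. These values are positive for small $t$, so they remain positive. ∎

Now let $A,B$ have the singular values $x_i,y_j$ of Section II-D, with multiplicities $n_i\sim N\nu_i$ and $m_j\sim N\mu_j$. We regard $x$ as a point of the cone $\mathcal W=\{x_1>\dots>x_k>0\}$, and put $F_N(x)=N^{-2}\ln I_{N,M}(A,B)$.

We may assume $M>N$. Indeed, the first $M$ rows of a uniform $(M+1)\times N$ frame with last row $v^T$ equal $V(I-vv^T)^{1/2}$, where $V$ is a uniform $M\times N$ frame. This differs from $V$ by a rank-one matrix of norm at most one. So increasing $M$ by one changes $\ln I_{N,M}$ by $O(N)$.

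Let $\Omega$ be the set of ways to give each position $n\le N$ a type $i(n)\le k$ and a sign $\varepsilon_n$, with $n_i$ positions of type $i$. For $\omega\in\Omega$ put

$$\Psi_\omega(x)=\Phi\big((N\varepsilon_nx_{i(n)})_{n\le N}\big),$$

where $\sigma$ lists the singular values of $B$. The average of $\Psi$ over $\Omega$ is $e^{N^2F_N}$.

For $w\in\mathcal W$, (11) gives

$$\partial_w\Psi=H\Psi,\qquad (H\Psi)_\omega=N\sum_n\varepsilon_nw_{i(n)}\sigma_n\,\Psi_\omega+\sum_{\text{moves }\omega\to\omega'}\text{rate}\cdot(\Psi_{\omega'}-\Psi_\omega).\tag{13}$$

There are three kinds of moves:

- Two positions of types $i,i'$ exchange types and keep their signs, at rate $r^-_{ii'}/2$.
- Two positions of types $i,i'$ exchange types and both change sign, at rate $r^+_{ii'}/2$.
- One position of type $i$ changes sign, at rate $(M-N)r^+_{ii}/2$.

To handle repeated coordinates, apply (11) at nearby generic points, in the same direction. The pairs whose denominators tend to zero have numerator exactly zero, so they drop out. The matrix $H=H(x,w)$ is symmetric and has nonnegative off-diagonal entries.

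### B. The Top Eigenvalue

Put $\psi^\pm=(a\pm b)/\sqrt2$. Index the columns of $\psi$ by $c=(j,\pm)$, and let $\bar c$ denote $c$ with the opposite sign. Then

$$2ab=(\psi^+)^2-(\psi^-)^2,\qquad 2b^2=(\psi^+)^2+(\psi^-)^2-2\psi^+\psi^-,$$

$$K_{ii'}+L_{ii'}=\sum_c\psi_{ic}\psi_{i'c},\qquad K_{ii'}-L_{ii'}=\sum_c\psi_{ic}\psi_{i'\bar c}.\tag{14}$$

For $w\in\mathcal W$, replacing $\psi$ by $|\psi|$ therefore does not decrease (6).

**Lemma 2.** *For $x,w\in\mathcal W$, we have $N^{-2}\lambda_{\max}(H)\to\max\mathcal E_{x,w}$.*

*Proof.* For $c=(j,\varepsilon)$, let $T_{ic}(\omega)$ count the positions with type $i$, sign $\varepsilon$ and $\sigma_n=y_j$. Put $\psi(\omega)=\sqrt{T(\omega)/N}$ and $\phi_\omega=\prod_{i,c}\sqrt{T_{ic}!}$.

Consider the moves that remove one unit from each of the cells $(i,c),(i',c')$ and add one to each of $(i',c),(i,c')$. The number of ordered pairs of positions realizing such a move is the product of the two counts met on removal. The ratio $\phi_{\omega'}^2/\phi_\omega^2$ is the product of the two counts reached on addition, divided by that number. Summing $\phi_{\omega'}/\phi_\omega$ over these pairs thus gives

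$$N^2\psi_{ic}\psi_{i'c'}\psi_{i'c}\psi_{ic'}+O(N^{3/2}),$$

also when some cells coincide or are empty. The other two kinds of moves are treated in the same way. By (14), uniformly in $\omega$,

$$(H\phi)_\omega/\phi_\omega=N^2\mathcal E_{x,w}(\psi(\omega))+o(N^2).\tag{15}$$

Since $\phi>0$, the Perron–Frobenius bound $\lambda_{\max}\le\max_\omega(H\phi)_\omega/\phi_\omega$ gives the upper bound.

For the lower bound, choose realizable tables $T^*$ such that $\sqrt{T^*/N}$ converges to a maximizer with $\psi\ge0$. Put $g=e^{-\delta\|T-T^*\|_1}$, with $0<\delta<1$. Symmetry of $H$ gives

$$\langle\phi g,H\phi g\rangle=\sum_\omega\phi_\omega^2g_\omega^2\frac{(H\phi)_\omega}{\phi_\omega}-\frac12\sum_{\omega\ne\omega'}H_{\omega\omega'}\phi_\omega\phi_{\omega'}(g_\omega-g_{\omega'})^2.$$

A move changes $T$ by at most $4$ in $\ell^1$, so the last sum is at most $C\delta^2N^2\sum\phi^2g^2$.

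Exactly $\prod_jm_j!/\prod_{i,c}T_{ic}!$ configurations have table $T$. Under the weights $\phi^2g^2$, the table therefore has law proportional to $g^2$. There are only polynomially many tables, so $(T-T^*)/N\to0$ under this law. By (15), the Rayleigh quotient is at least $N^2(\max\mathcal E_{x,w}-C\delta^2-o(1))$. Let $\delta\to0$. ∎

### C. Growth of the Solution

**Proposition 1.** *For $x,w\in\mathcal W$ and $s_0>0$,*

$$F_N(x+s_0w)-F_N(x)\longrightarrow\int_0^{s_0}\max\mathcal E_{x+sw,w}\,ds.$$

*Proof.* Write $\Psi(s)$ and $H(s)$ for the values at $x+sw$. Any two configurations are joined by some number $d\le2N$ of moves, each of rate at least $c>0$. The absolute row sums of $H$ are at most $CN^2$. Solving (13) over $[s-1/N,s]$ gives

$$\Psi_\omega(s)\ge e^{-CN}\frac{(c/N)^d}{d!}\Psi_{\omega'}(s-1/N),\qquad \max\Psi(s)\le e^{CN}\max\Psi(s-1/N).$$

Hence, uniformly in $\omega$ and $s\in[0,s_0]$,

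$$\ln\Psi_\omega(s)=N^2F_N(x+sw)+O(N\ln N).\tag{16}$$

For the upper bound, use $\frac d{ds}\ln\|\Psi\|_2\le\lambda_{\max}(H(s))$, together with (16), Lemma 2 and dominated convergence.

For the lower bound, let $\varphi$ be a unit vector. The inequality $2\varphi_\omega\varphi_{\omega'}\le\varphi_\omega^2\Psi_{\omega'}/\Psi_\omega+\varphi_{\omega'}^2\Psi_\omega/\Psi_{\omega'}$ gives

$$\langle\varphi,H(s)\varphi\rangle\le\sum_\omega\varphi_\omega^2\frac{(H\Psi)_\omega}{\Psi_\omega}=\frac d{ds}\sum_\omega\varphi_\omega^2\ln\Psi_\omega.$$

On an interval $[s_1,s_1+\delta]$, take for $\varphi$ a top eigenvector of $H(s_1)$. Since $\|H(s)-H(s_1)\|_{\rm op}\le CN^2\delta$, (16) shows that $F_N$ increases on this interval by at least $\delta N^{-2}\lambda_{\max}(H(s_1))-C\delta^2-o(1)$. Sum over a partition, let $N\to\infty$, and then let $\delta\to0$. ∎

### D. General Spectra

**Lemma 3.** *Suppose $x,y$ are step functions, and the weights $r^\pm$ in (5) are nonnegative and constant on products of steps. Then the supremum of (5) is attained by a plan that is constant on products of steps. It thus equals the corresponding maximum over matrix plans.*

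*Proof.* Replace $\psi^+$ and $\psi^-$ on each rectangle by their root mean squares. The result is a plan, and the integrals of $(\psi^\pm)^2$ over the rectangles are unchanged.

By (14), the remaining nonconstant terms have nonnegative coefficients. Each is an inner product of two blocks of $\psi$, or the trace of a product of four blocks. Such a term is at most the product of the Hilbert–Schmidt norms of the blocks, with equality for nonnegative constant blocks. These norms are the entries $\psi_{ic}$ of a matrix plan. ∎

*Proof of Theorem 1.* For positive step functions, apply Proposition 1 from $\delta x$ to $tx$ in the direction $w=x$. By Lemma 3, $\max\mathcal E_{sx,x}=\Lambda(s)/s$. Since $F_N(\delta x)=O(\delta)$, letting $\delta\to0$ gives (3).

When $(x,y)$ is replaced by $(x',y')$, Cauchy–Schwarz shows that both $N^{-2}\ln I_{N,M}$ and the right side of (3) change by at most

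$$t\big(\|x-x'\|\|y\|+\|x'\|\|y-y'\|\big).\tag{17}$$

Approximation by positive step functions proves (a).

For (b), take $S=U\operatorname{diag}(\sigma)U^T$ and $\Phi(z)=N!\,\mathbb E[e^f\det U\prod_iU_{ii}]$. We have $(\sigma_i-S_{ii})U_{ii}=\sum_{j\ne i}S_{ij}U_{ji}$, and the rotation of rows $i,j$ sends $f$ to $2(z_i-z_j)S_{ij}$. The proof of Lemma 1 gives

$$\partial_i\Phi=\sigma_i\Phi+\frac12\sum_{j\ne i}\frac{\Phi\circ s^+_{ij}-\Phi}{z_i-z_j},$$

and the average of $\Phi$ over permutations is $\mathbb Ee^f$. The rest of the argument applies with all signs positive, with only the first kind of move, and with the cone $x_1>\dots>x_k$. Formula (15) now produces (4), with $\pi=\psi^2$. ∎

*Proof of Corollary 1.* We have $J'=\Lambda/t$ and $t^2J''=t\Lambda'-\Lambda$, so the first two claims follow from convexity of $\Lambda$. For step functions, $\Lambda$ is the maximum of a polynomial over a compact algebraic set. By the Tarski–Seidenberg theorem it is semialgebraic, hence analytic outside a finite set. ∎

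Wherever $\Lambda$ is differentiable, $t^2J''=t\Lambda'-\Lambda$ equals the penalty of any maximizer. We use this below.

*Proof of Theorem 2.* For small $|s|$, let $\mathcal E_h^s$ be (5) with $r^\pm$ replaced by $r^\pm/(1+sr^\pm)$. For positive step functions, Proposition 1 and Lemma 3 give

$$J[x+sh(x),y]-J[x,y]=\int_0^s\sup\mathcal E_h^{s'}\,ds'.\tag{18}$$

For $s<0$, one starts the proposition at $x+sh(x)$.

Under $L^2$ approximation of $x$, the weights stay bounded and converge in measure. The brackets in (5) and $\int b^2dv$ lie in $[0,1]$. So the objectives converge uniformly over plans, and (18) holds for all $x,y$. Its integrand is continuous in $s'$.

Let $h(A)$ be obtained by applying $h$ to the singular values of $A$. The functions $s\mapsto N^{-2}\ln I_{N,M}(A+sh(A),B)$ are convex, and by (18) their limit is differentiable at $0$. Their derivatives at $0$, which equal $N^{-1}\sum_nh(\gamma_n)\xi_n$, therefore converge to $\sup\mathcal E_h$.

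It follows that $\sup\mathcal E_h$ is additive in $h$. For large $C$, the function $\tilde h=C\,\mathrm{id}-h$ is admissible. Thus, for every plan,

$$(\sup\mathcal E_h-\mathcal E_h)+(\sup\mathcal E_{\tilde h}-\mathcal E_{\tilde h})=C\big(\Lambda(1)-\mathcal E_{\rm id}\big).$$

Both terms on the left are nonnegative, which proves the last claim. ∎

In the setting of Section II-D, Proposition 1 gives continuous derivatives of $J$ along all directions in $\mathcal W$, and these directions span $\mathbb R^k$. Hence

$$J[\,\cdot\,,y]\in C^1(\mathcal W),\qquad \partial J/\partial x_i=\nu_i\bar\xi_i.\tag{19}$$

## IV. Computation of the Rate–Distortion Function

We prove parts (a) and (b) of Theorem 4. Part (c) is proved in Appendix B.

Fix profiles $y^N\to y$, and let $\mathcal O_N$ be the set of matrices with profile $y^N$. Replacing the singular values of $S_N$ by $y^N$ moves it by $o(\sqrt N)$ in Frobenius norm. It therefore suffices to treat $S\in\mathcal O_N$, uniformly distributed in part (b). Call $N^{-1}\operatorname{Tr}S^TC$ the *overlap* of $S$ and $C$.

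### A. Achievability

If $Q(R)=0$, use the zero codeword. Otherwise fix $x$ with $\|x\|=1$ and $0<q<Q_x(R)$. For $t>0$,

$$tq-J(t)\le R-t\big(Q_x(R)-q\big).$$

So $tq-J(t)$ attains its maximum over $t\ge0$ at some $t_*$, and this maximum is less than $R$. By Corollary 1 we can choose $t>t_*$ with $J'(t)\ge q$ and $tJ'(t)-J(t)<R$.

Let $C$ have Haar singular vectors and profile converging to $x$, and fix $S\in\mathcal O_N$. The limiting log-moment generating function $J$ is differentiable at $t$. Hence, under the tilt $e^{tN\operatorname{Tr}S^TC}$, the overlap converges in probability to $J'(t)$. Undoing the tilt, there is $\delta>0$ such that, for each $\epsilon>0$ and large $N$,

$$\mathbb P\big(N^{-1}\operatorname{Tr}S^TC\ge q-\epsilon\big)\ge e^{-N^2(R-\delta)}.$$

Take $\lfloor e^{RN^2}\rfloor$ independent copies of $qC$ as codewords. A fixed $S$ has distortion at most $\|y\|^2-q^2+2q\epsilon+o(1)$, except with probability at most $\exp(-\frac12e^{\delta N^2})$.

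The set $\mathcal O_N$ has an $\epsilon\sqrt N$-net of size $e^{O(N^2)}$, so some codebook covers the whole net at this distortion. A diagonal argument in $\epsilon$, $q$ and $x$ proves (a).

### B. Converse

Fix $\epsilon>0$, and choose $\Gamma>0$ with $\|y-\min(y,\Gamma)\|\le\epsilon$. The nonnegative nonincreasing functions with $\|x\|\le1$ form a compact subset of $L^1$. Choose a finite $\epsilon/\Gamma$-net in this set.

For a codeword $C\ne0$, put $\hat C=\sqrt NC/\|C\|_F$. Let $C'$ have the singular vectors of $C$, with singular values obtained by averaging the net point nearest to the profile of $\hat C$ over intervals of length $1/N$. Splitting the singular values of $S$ at $\Gamma$ shows that the overlaps of $S$ with $\hat C$ and with $C'$ differ by at most $3\epsilon+o(1)$.

Each net point $x$ satisfies $Q_x(R)\le Q(R)$, because $Q_x$ is nonnegative and homogeneous of degree one in $x$. Choose $t>0$ with $R+J[tx,y]\le t(Q(R)+\epsilon/2)$. Markov's inequality and Theorem 1 give

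$$\mathbb P\big(N^{-1}\operatorname{Tr}S^TC'\ge Q(R)+\epsilon\big)\le e^{-N^2(R+t\epsilon/2-o(1))}.$$

By a union bound, with probability tending to one every $\hat C$ has overlap at most $Q(R)+5\epsilon$ with $S$. Minimizing over the length of $C$ gives $d(S,\mathcal C_N)\ge\|y^N\|^2-(Q(R)+5\epsilon)^2$. This proves (b). ∎

## V. Examples

### A. Orthonormal Rows: Proof of Theorem 5

Let $y\equiv1$ and $\|x\|=1$. For a plan, put $\beta(u)=\int b^2dv$ and $\bar\beta=\int\beta$. Cauchy–Schwarz and Jensen give

$$\iint K^2\le(1-\bar\beta)^2,\qquad\iint L^2\le\bar\beta^2,\qquad\iint x\,ab\le\int x\sqrt{\beta(1-\beta)}\le\sqrt{\bar\beta(1-\bar\beta)}.$$

All of these are equalities when $x\equiv1$ and $a,b$ are nonnegative constants. Thus $x\equiv1$ maximizes $\Lambda(t)$ for all $t$ at once, and it is optimal in (10).

For this $x$, with $m=1-2\bar\beta$,

$$\Lambda(t)=\max_{0\le m\le1}\big\{t\sqrt{1-m^2}-\mathcal P(m)\big\},\qquad\mathcal P(m)=\tfrac14(1-m)(1+m+2\kappa).$$

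The stationarity condition is $t=\sqrt{1-m^2}\,(\kappa+m)/(2m)$, and its right side is strictly decreasing in $m$. It determines the maximizer, except when $\kappa=0$ and $t\ge\frac12$, in which case $m=0$.

At the optimal $t$ in (10), we have $Q=\Lambda(t)/t$ and $R=tJ'-J=\int_0^t\mathcal P\,ds/s$. On the stationary branch this gives

$$Q=\sqrt{\frac{1-m}{1+m}}\;\frac{2\kappa+m+m^2}{2(\kappa+m)},\qquad -\frac{dR}{dm}=\frac{1+2\kappa}{4m}-\frac\kappa{2(1+m)}-\frac{(1+\kappa)^2}{4(\kappa+m)}+\frac{\kappa+m}4.$$

Integrating from $R=0$ at $m=1$ gives the formula for $\alpha<1$.

For $\alpha=1$ and $t\le\frac12$, we get $Q=t$ and $R=t^2/2$. For $t\ge\frac12$, we get $Q=1-\frac1{4t}$ and $R=\frac18+\frac14\ln(2t)$. Substituting $D=1-Q^2$ completes the proof. ∎

The change of regime at $D=\frac34$ is the Gross–Witten transition [13]. Here it occurs when the maximizer reaches $m=0$.

### B. Two Reflections

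In Theorem 1(b), let $x$ and $y$ each take the values $\pm1$ with equal weights. A step coupling is determined by its correlation $c\in[-1,1]$, and $1-\|\sqrt\pi\|_{S_4}^4=c^2/2$. Therefore

$$\Lambda(t)=\max_{|c|\le1}\Big(tc-\frac{c^2}8\Big)=\begin{cases}2t^2,&t\le\frac14,\\ t-\frac18,&t\ge\frac14.\end{cases}$$

So $J$ has a third-order transition at $t=\frac14$, where the optimal coupling splits into two blocks.

## Appendix A. Proof of Theorem 3

Up to a constant, the objective is

$$2\sum_{i,j}x_iy_ja_{ij}b_{ij}+\tfrac12\operatorname{Tr}(K^2+L^2)-\kappa\operatorname{Tr}L.$$

### A. The Support

Suppose exactly one of $a_{ij},b_{ij}$ is positive. A small rotation of this pair increases the objective to first order, because $x_iy_j>0$. So $a$ and $b$ have the same support.

Suppose $(i,j'),(i',j'),(i',j)$ are in the support and $(i,j)$ is not. Add $\epsilon$ to $a_{ij}^2$ and $a_{i'j'}^2$, and subtract it from $a_{ij'}^2$ and $a_{i'j}^2$. The margins are unchanged, and the objective gains at least $c\sqrt\epsilon-O(\epsilon)$ with $c>0$. This is impossible, so each connected component of the support is a full block.

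The objective is additive over blocks. We restrict all matrices to one block, and call $1$ its row with the largest $x_i$.

### B. The Cauchy Form

Let $D_x,D_y$ be the diagonal matrices of the $x_i,y_j$. The constraints are linear in the squared entries, and these are positive. So there are diagonal matrices $F,G$ of Lagrange multipliers with

$$D_xbD_y+Ka=Fa+aG,\qquad D_xaD_y+(L-\kappa)b=Fb+bG.\tag{20}$$

Let $\Pi$ be the projection on row $1$. Define symmetric matrices $\hat K,\hat L$, supported on the first row and column, by $\hat K_{11}=0$, $x_1\hat L_{11}=L_{11}-K_{11}-\kappa$, and, for $i\ne1$,

$$\hat K_{i1}=\frac{x_1K_{i1}+x_iL_{i1}}{x_1^2-x_i^2}>0,\qquad\hat L_{i1}=\frac{x_iK_{i1}+x_1L_{i1}}{x_1^2-x_i^2}>0.$$

They satisfy

$$D_x\hat L-\hat KD_x=\Pi(L-\kappa)-K\Pi.\tag{21}$$

Put $W=aD_yb^T$. Multiply the equations (20) on the right by $a^T$ and $b^T$ respectively, and take antisymmetric parts. This gives $[F,K]=D_xW^T-WD_x$ and $[F,L]=D_xW-W^TD_x$. Their $(1,i)$ entries imply

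$$[F,\hat K]=\Pi W^T-W\Pi,\qquad[F,\hat L]=\Pi W-W^T\Pi.\tag{22}$$

Set $\eta=\hat Ka+\Pi bD_y$ and $\zeta=\hat Lb+\Pi aD_y$. Eliminate $G$ by (20), and use (21), its transpose and (22). We obtain

$$F\eta+\eta G-K\eta-D_x\zeta D_y=[F-K,\hat K]a=(\eta a^T-a\eta^T)a,$$

$$F\zeta+\zeta G-(L-\kappa)\zeta-D_x\eta D_y=[F-L,\hat L]b=(\zeta b^T-b\zeta^T)b.$$

Write $\theta_{ij}=\eta_{ij}/a_{ij}$ and $\tilde\theta_{ij}=\zeta_{ij}/b_{ij}$, and let $\square\theta=\theta_{ij}-\theta_{i'j}-\theta_{ij'}+\theta_{i'j'}$. Take the inner products of the two identities with $\eta$ and $\zeta$, add them, and substitute for $F_{ii}+G_{jj}$ from (20). After symmetrization in $i,i'$ and in $j,j'$, the result is

$$\sum_{i,j}x_iy_ja_{ij}b_{ij}(\theta_{ij}-\tilde\theta_{ij})^2+\frac14\sum_{i,i',j,j'}\Big[a_{ij}a_{i'j}a_{ij'}a_{i'j'}(\square\theta)^2+b_{ij}b_{i'j}b_{ij'}b_{i'j'}(\square\tilde\theta)^2\Big]=0.$$

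All coefficients are positive. Hence $\theta_{ij}=\tilde\theta_{ij}=\rho_i+\tau_j$ for some real numbers $\rho_i,\tau_j$.

For $i\ne1$, this says $\rho_i+\tau_j=\hat K_{i1}a_{1j}/a_{ij}=\hat L_{i1}b_{1j}/b_{ij}>0$. By moving a constant between $\rho$ and $\tau$, we may assume that $\tau_j>0$ for all $j$ and $\rho_i>0$ for $i\ne1$. Put

$$p_1=0,\quad e_1=\tilde e_1=1,\qquad p_i=1/\rho_i,\quad e_i=p_i\hat K_{i1},\quad\tilde e_i=p_i\hat L_{i1}\quad(i\ne1),$$

$$q_j=1/\tau_j,\qquad f_j=q_ja_{1j},\qquad\tilde f_j=q_jb_{1j}.$$

This gives (7).

### C. The Algebraic System

Choose $c_1,c_2$ so that $X_1(0)=X_2(0)=x_1$. For $i\ne1$, (7) gives $p_iK_{i1}=e_i(x_1-X_1(p_i))$, while (21) gives $p_iK_{i1}=x_1e_i-x_i\tilde e_i$. This is the first equation in (8). The second follows from $L_{i1}$ in the same way.

The relation $\theta_{1j}=\rho_1+1/q_j$ reads

$$\frac{y_j\tilde f_j}{f_j}+\sum_{i\ne1}e_i^2\Big(\frac1{p_i}-\frac1{p_i+q_j}\Big)=\rho_1+\frac1{q_j}.$$

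This relation and its analogue for $\tilde\theta_{1j}$ are the last two equations in (8), with $c_3,c_4$ fixed by

$$Y_1(z)=-\frac1z+\rho_1+O(z),\qquad Y_2(z)=-\frac1z+\rho_1-\hat L_{11}+O(z).$$

The nodes are distinct, because $x_i^2=(X_1X_2)(p_i)$ and $y_j^2=(Y_1Y_2)(-q_j)$. By (8), all residues of $X_2Y_2-X_1Y_1$ cancel, so this function is constant. Since $X_1'(0)=-K_{11}$ and $X_2'(0)=-L_{11}$, its value at $0$ is $L_{11}-K_{11}-x_1\hat L_{11}=\kappa$.

### D. The Estimator

Let $\Sigma=\sum_{i\ne1}\nu_ix_1^2/(x_1^2-x_i^2)$, summed over the rows of all blocks. Differentiating (6) in $w_1$ gives

$$\nu_1\bar\xi_1=2\sum_jy_ja_{1j}b_{1j}+\sum_{i\ne1}\big(K_{i1}\hat K_{i1}+L_{i1}\hat L_{i1}\big)-\frac{(K_{11}+\kappa)L_{11}+\nu_1\Sigma}{x_1}.$$

The first two terms add up to

$$\sum_j(a_{1j}\eta_{1j}+b_{1j}\zeta_{1j})-\hat L_{11}L_{11}=\nu_1\rho_1+\chi-\hat L_{11}L_{11},\qquad\chi=\sum_j\frac{a_{1j}^2+b_{1j}^2}{q_j}.$$

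Therefore

$$x_1\bar\xi_1=x_1\rho_1+\frac{x_1\chi-L_{11}^2}{\nu_1}-\Sigma.\tag{23}$$

On the other hand, using $K_{11}+L_{11}=\nu_1$,

$$X_1Y_1=-\frac{x_1}z+x_1\rho_1+K_{11}+O(z),\qquad\Xi=x_1^2-x_1\nu_1z+(x_1\chi+K_{11}L_{11})z^2+O(z^3).$$

Inserting these expansions in (9), the pole at $0$ cancels and $\Theta(0)$ equals (23).

For another row $i$, change coordinate to $(z-p_i)/(e_i\tilde e_i)$. Divide the vectors $e$ and $\tilde f$ by $e_i$, and the vectors $\tilde e$ and $f$ by $\tilde e_i$. Multiply $X_1,Y_2$ by $e_i/\tilde e_i$, and $X_2,Y_1$ by its inverse. This preserves (7), (8), the identity $X_2Y_2-X_1Y_1=\kappa$, and the functions $\Xi$ and $\Theta$. Row $i$ now has node $0$ and factors $1$.

Read backwards, the computations of subsection C recover the relations for $\hat K,\hat L,\theta,\tilde\theta$ with row $i$ in place of row $1$. They use no sign conditions. The calculation above then gives $x_i\bar\xi_i=\Theta(p_i)$. ∎

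## Appendix B. Proof of Theorem 4(c)

### A. Reduction to One Block

By (17), $Q_x(R)$ is Lipschitz in $(x,y)$ on bounded sets. After an arbitrarily small perturbation, we may thus assume that the $l$ values of $y$ are positive, and that every nonempty proper subset of the masses $\mu_j$ has an irrational sum.

For $n\ge1$ and $0<\delta<1$, maximize $Q_x(R)/\|x\|$ over the compact set of nonincreasing functions with $n$ equal steps and values in $[\delta,1]$. These maxima approach $Q(R)$ as $n\to\infty$ and $\delta\to0$. It suffices to show that a maximizer takes $k\le4l+1$ distinct values.

The masses $\nu_i$ are rational, and a block has the same total mass in its rows as in its columns. So in Theorem 3 there is exactly one block.

### B. Stationarity

For every $t>0$, a nonnegative maximizer of (2) has $K_{ii},L_{ii}>0$, so its penalty is positive. By Corollary 1 and the remark after its proof, $t^2J''$ is positive and nondecreasing. Hence $tJ'-J$ increases strictly from $0$ to $\infty$. The infimum defining $Q_x(R)$ is therefore attained at a unique $t$, which depends continuously on $x$.

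By (19), $Q_x(R)$ is differentiable in the values $x_i$, with partial derivatives $\nu_i\bar\xi_i$ evaluated at $tx$. At least $k-2$ of the values lie in $(\delta,1)$, and at these the derivative of $Q_x(R)/\|x\|$ vanishes. So $\bar\xi_i=c\,tx_i$ at these values, with one constant $c$.

Apply Theorem 3 to the pair $(tx,y)$. The rational function $\Theta-c\,\Xi$ then vanishes at $k-2$ or more of the nodes $p_i$.

### C. Counting Zeros

The points $-q_j$ cut the real projective line into $l$ arcs. On each arc, both $X_1$ and $X_2$ decrease strictly from $+\infty$ to $-\infty$. Each arc thus contains one subarc where both are positive and one where both are negative. The product $\Xi$ maps each of these $2l$ subarcs bijectively onto $(0,\infty)$. Since $\Xi$ has degree $2l$, this accounts for all preimages of a positive number, and they are simple. By (8), all the nodes $p_i\ge0$ lie on the same subarc.

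The poles of $\Theta-c\,\Xi$ lie at the points $-q_j$, with order at most two, and at the solutions of $\Xi=t^2x_i^2$ other than $p_i$, where they are simple. So this function is nonconstant and has degree at most $2l+k(2l-1)$.

On each of the $2l-1$ subarcs that contain no node, it equals

$$-\sum_{i=1}^k\frac{\nu_it^2x_i^2}{\Xi-t^2x_i^2}+\text{a continuous function}.$$

It therefore has a zero between any two consecutive poles there. This gives $(2l-1)(k-1)$ zeros, and the number of remaining zeros is at most

$$2l+k(2l-1)-(2l-1)(k-1)=4l-1.$$

Hence $k-2\le4l-1$, that is, $k\le4l+1$. ∎
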